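\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\RR{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\hP{\widehat{\mathbb{P}}}
\def\hQ{\widehat{\mathbb{Q}}}
\def\id{\mathrm{id}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Linear Separability for the Cumulative Distribution Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Signals belonging to one class often differ only by a deformation of their
domain. The main theorem of Park, Kolouri, Kundu and Rohde states that, if the
deformations form a convex group, the Cumulative Distribution Transform (CDT)
makes two disjoint classes linearly separable. We give a short proof that works
with a single set, the differences between transformed signals of the two
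classes, and takes a shortest vector as the classifier. It uses no separation
theorem, no result from optimal transport, and no derivative of a transport map.
It shows that the transformed classes have disjoint convex hulls, and it yields
a strictly separating hyperplane for any finite samples, as well as for the
entire classes when one is closed and the other compact. An example shows that,
without some such qualification, a separating hyperplane need not exist.
\end{abstract}

\begin{keyword}
Cumulative distribution transform \sep Linear separability
\end{keyword}
\end{frontmatter}

\section{\textbf{Introduction}}

A good change of representation can reduce a nonlinear recognition problem to a
linear one. The Cumulative Distribution Transform (CDT) of Park, Kolouri, Kundu
and Rohde \cite{park} does this for probability densities on the line, by
recording where the mass of a density lies relative to a reference. Their main
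result \cite[Theorem 5.6]{park} concerns two disjoint classes, each obtained by
deforming one template. If the deformations are closed under inversion, convex
combination and composition, the classes are linearly separable in CDT space.

The original proof derives a convex hull criterion from the Hahn--Banach and
Riesz theorems. It then supposes that the two hulls meet, solves for one
transport map in terms of the other, and differentiates to reach a
contradiction. Later work shortened this. Aldroubi, Li and Rohde \cite{alr}
showed that a transformed class is convex whenever the inverse deformations form
a convex set. Moosm\"uller and Cloninger \cite{mc} separated a closed class from
a compact one by means of the theorems of Brenier and Hahn--Banach. The simplest
proof we know is that of Aldroubi, D\'iaz Mart\'in, Medri, Rohde and Thareja
\cite[Theorem 3.7]{scdt}. It treats finite samples, and rests on an inversion
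theorem, a composition property, a convexity property and Hahn--Banach.

Here we keep the convexity observation of \cite{alr,mc,scdt} and remove the
machinery around it. One formula describes all differences between the two
transformed classes, and one quadratic inequality produces the classifier. The
second step is the classical nearest point argument in Hilbert space
\cite[Chapter 4]{rudin}, which also underlies the geometric description of
support vector machines by Bennett and Bredensteiner \cite{bb}.

\subsection{Separation of signal classes:}

We say that two sets $A,B$ of functions on an interval $X$ are \emph{strictly
separated} if there are $w\in L^2(X)$ and $b\in\RR$ with
\begin{equation}
\int_X w\,u\,dx<b<\int_X w\,v\,dx\qquad\forall u\in A,\ \forall v\in B.
\label{eq:sep}
\end{equation}
In \cite{park}, linear separability is introduced through inequalities of this
kind, but is verified by showing that convex hulls are disjoint. The passage
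between the two notions \cite[Lemma 5.4]{park} is stated for compact sets,
whereas the classes are not assumed compact. The distinction matters: if the
theorem is read as asserting \eqref{eq:sep} for the entire classes with no
further hypothesis, it is false (Example~\ref{ex:counter}). We therefore prove
disjointness of the hulls in full generality, which is what the argument in
\cite{park} establishes, and we prove \eqref{eq:sep} both for finite samples and
under the compactness hypothesis of \cite[Lemma 5.3]{park}.

\subsection{A motivating example:}

Suppose that each class consists of all translations and scalings of a template
with finite variance, as for histograms under changes of brightness and
contrast. For the uniform reference on $(0,1)$, the CDT is the quantile function
minus the identity map $\id$. Choose the templates to have mean zero and
variance one, a normalization also used in \cite{bbb}. Their quantile functions
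$f\ne g$ are then unit vectors of $L^2(0,1)$ orthogonal to the constants, so
$c=\langle f,g\rangle<1$. The transformed classes are the half-planes
$\{af+\mu-\id\}$ and $\{ag+\mu-\id\}$, with $a>0$ and $\mu\in\RR$ (see
\cite{survey}). For $w=g-f$,
\[
\langle w,af+\mu\rangle=-a(1-c)<0<a(1-c)=\langle w,ag+\mu\rangle,
\]
so \eqref{eq:sep} holds with $b=-\langle w,\id\rangle$. The classifier is the
difference of two transformed signals, one from each class. Our proof looks for
a classifier of the same form in general.

Section [\textbf{\ref{sec:notation}}] fixes notation, and Section
[\textbf{\ref{sec:cdt}}] recalls the transform. The theorem and the
counterexample are stated in Section [\textbf{\ref{sec:main}}] and discussed in
Section [\textbf{\ref{sec:discussion}}]. Their proofs are in the appendices.

\section{\textbf{Notation and preliminaries}}
\label{sec:notation}

Fix an open interval $\Omega\subseteq\RR$, possibly unbounded. For a probability
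density $p$ on $\Omega$, let $J_p(y)=\int_{\inf\Omega}^y p(\tau)\,d\tau$. We call
$p$ a \emph{signal} if $J_p$ is strictly increasing on the open interval
$Y_p=\{0<J_p<1\}$. This includes the densities of \cite{park}, which are
positive almost everywhere on an interval. Functions equal almost everywhere are
identified. The continuous inverse $J_p^{-1}:(0,1)\to Y_p$ determines $J_p$, and
hence determines $p=J_p'$.

A \emph{deformation} is an increasing differentiable bijection
$h:\Omega\to\Omega$. It acts on signals by $p^h=h'\,(p\circ h)$; a decreasing
map would not give a density. The substitution rule
$\int_E(p\circ h)\,h'=\int_{h(E)}p$ holds for every such $h$ and every open
interval $E\subseteq\Omega$ \cite[Theorem 7.26]{rudin}. It gives
\begin{equation}
J_{p^h}=J_p\circ h,
\label{eq:subst}
\end{equation}
so $p^h$ is again a signal, with $Y_{p^h}=h^{-1}(Y_p)$.

For sets of functions we write $B-A=\{v-u: u\in A,\ v\in B\}$. The symbols
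$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(X)$.

\section{\textbf{The 1D CDT}}
\label{sec:cdt}

Let the reference $I_0$ be a probability density on an open interval $X$,
positive almost everywhere. Its cumulative distribution function
$J_0:X\to(0,1)$ is a continuous bijection. The CDT \cite{park} of a signal $p$
is the function on $X$ given by
\begin{equation}
\widehat p=(f_p-\id)\sqrt{I_0},\qquad\text{where } f_p=J_p^{-1}\circ J_0.
\label{eq:cdt}
\end{equation}
For a set $\PP$ of signals, $\hP$ denotes the set of their transforms.

\section{\textbf{Linear Separability in CDT space}}
\label{sec:main}

We first recall the generative model.

\begin{definition}
\label{def:model}
Given a nonempty set $\HH$ of deformations and two signals $p_0,q_0$, the classes
they generate are
\[
\PP=\{p_0^h: h\in\HH\},\qquad \QQ=\{q_0^h: h\in\HH\}.
\]
\end{definition}

This is \cite[Definition 5.5]{park} as it is used in the proof given there, with
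every member of a class a deformation of its template. Mere invariance of the
classes under $\HH$ would not suffice, since for $\HH=\{\id\}$ it imposes no
restriction.

\begin{theorem}[Linear Separability]
\label{thm:main}
Let the classes $\PP,\QQ$ of Definition~\ref{def:model} be disjoint, and suppose
that $\HH$ contains
\begin{enumerate}[i)]
\item the inverse of each of its elements,
\item every convex combination of such inverses,
\item the composition of any two of its elements.
\end{enumerate}
Then the following hold for every reference $I_0$.
\begin{enumerate}[(a)]
\item The convex hulls of $\hP$ and $\hQ$ are disjoint.
\item Any nonempty finite sets $A\subseteq\hP$ and $B\subseteq\hQ$ are strictly
separated.
\item If one of $\hP,\hQ$ is a closed subset of $L^2(X)$ and the other a compact
subset, then $A=\hP$ and $B=\hQ$ are strictly separated.
\end{enumerate}
\end{theorem}

The proof is in \ref{app:main}. It does not use condition iii), which was
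already known to be unnecessary \cite{alr,mc}. The next example shows that the
hypothesis in (c) cannot be dropped, even for smooth bounded templates.

\begin{example}
\label{ex:counter}
Let $\Omega=X=(0,1)$ and $I_0=1$. Let $\HH$ consist of all deformations $h$ with
$0<\inf h'\le\sup h'<\infty$, and take
\[
p_0(y)=2y,\qquad q_0(y)=1.
\]
Then conditions i)--iii) hold and $\PP,\QQ$ are disjoint. However, any linear
functional $T$ on $L^2(X)$, continuous or not, with $T\le b$ on $\hP$ and
$T\ge b$ on $\hQ$ is identically equal to $b$ on $\hQ$. If $T$ is continuous,
then $T=0$.
\end{example}

These claims are verified in \ref{app:counter}.

\section{\textbf{Discussion and conclusions}}
\label{sec:discussion}

We have reduced linear separability in CDT space to two facts: the set
$\hQ-\hP$ is convex and omits zero, and a nonzero shortest vector of a convex
set has positive inner product with all of that set. Compared with \cite{park},
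the proof dispenses with the two functional analytic theorems, the two
separation lemmas, and the differentiation of transport maps.

Compared with \cite{alr,mc,scdt} the saving is smaller, and the reason for
convexity is the same. Those papers treat more general signals, which accounts
for part of their apparatus. For the theorem of \cite{park}, the composition
rule and injectivity can each be read off \eqref{eq:cdt} in a line, without
generalized inverses, push-forward inversion or Brenier's theorem. The appeal to
Hahn--Banach is replaced by the expansion of a square. The same few lines cover
both the finite and the closed--compact statements, identify the classifier, and
require no moment assumption for finite samples.

The main limitation lies in the statement itself. In Example~\ref{ex:counter}
every finite training set can be classified without error by a hyperplane, yet
no hyperplane classifies all signals correctly. For translations and scalings,
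on the other hand, one hyperplane does suffice although neither class is
compact. We have not characterized the pairs of classes for which this happens.

\appendix

\section{Proof for Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
By \eqref{eq:subst} and \eqref{eq:cdt},
$f_{p^h}=(J_p\circ h)^{-1}\circ J_0=h^{-1}\circ f_p$. By i), therefore,
\[
D:=\hQ-\hP=\bigl\{(k\circ f_{q_0}-h\circ f_{p_0})\sqrt{I_0}\ :\ h,k\in\HH\bigr\}.
\]
This expression is linear in $(h,k)$, and $\HH$ is convex by i) and ii), so $D$
is convex. Also $0\notin D$. Indeed, if $\widehat p=\widehat q$, then the
continuous functions $J_p^{-1}\circ J_0$ and $J_q^{-1}\circ J_0$ coincide, so
$J_p^{-1}=J_q^{-1}$ and $p=q$, whereas $\PP\cap\QQ=\emptyset$.

\emph{(a)} For $u_i\in\hP$, $v_j\in\hQ$ and convex weights $\alpha_i,\beta_j$,
the difference
\[
\sum_j\beta_jv_j-\sum_i\alpha_iu_i=\sum_{i,j}\alpha_i\beta_j(v_j-u_i)
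\]
lies in $D$, and so is not zero.

\emph{(b), (c)} Suppose first that $A,B\subseteq L^2(X)$, and let $K\subseteq D$
be the convex hull of $B-A$. Then $K$ has a shortest vector $w$. In (b) this is
because $K$ is a continuous image of a simplex. In (c), $K=D$ is closed, being
the difference of a closed and a compact set, and a sequence $z_n\in K$ with
$\|z_n\|\to d=\inf_{z\in K}\|z\|$ is Cauchy, since
\[
\|z_n-z_m\|^2\le2\|z_n\|^2+2\|z_m\|^2-4d^2
\]
by the parallelogram law and $(z_n+z_m)/2\in K$.

As $w\in D$, we have $w\ne0$. For $z\in K$ and $0<t\le1$,
\[
0\le\|w+t(z-w)\|^2-\|w\|^2=2t\langle w,z-w\rangle+t^2\|z-w\|^2.
\]
Divide by $t$, let $t\to0$, and take $z=v-u$ to obtain
\[
\langle w,v\rangle\ge\langle w,u\rangle+\|w\|^2
\qquad\forall u\in A,\ \forall v\in B.
\]
Thus \eqref{eq:sep} holds with
$b=\sup_{u\in A}\langle w,u\rangle+\tfrac12\|w\|^2$.

If the functions in (b) are not all square integrable, put
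$r(x)=e^{-x^2}/\bigl(1+\sum_{u\in A\cup B}|u(x)|\bigr)$, so that $0<r\le1$. Then
$rA,rB\subseteq L^2(X)$, and $rD$ is convex and omits zero. The argument above
gives $w$ separating $rA$ from $rB$, and $rw\in L^2(X)$ separates $A$ from $B$.
\end{proof}

\section{Proof for Example \ref{ex:counter}}
\label{app:counter}

\begin{proof}
Inverses, convex combinations and compositions of maps in $\HH$ are increasing
bijections of $(0,1)$ with derivatives bounded above and away from zero, so
i)--iii) hold. Each member $2hh'$ of $\PP$ tends to zero as $y\to0$, while each
member $h'$ of $\QQ$ is bounded away from zero. Hence the classes are disjoint.
Since $f_{p_0}(x)=\sqrt x$ and $f_{q_0}(x)=x$,
\[
\hP=\{h(\sqrt x)-x: h\in\HH\},\qquad \hQ=\{k(x)-x: k\in\HH\}.
\]
Let $v=k-\id\in\hQ$ and $0<t\le1$. The deformation $h_t(y)=(1-t)k(y^2)+ty$
satisfies $t\le h_t'\le2\sup k'+1$, so it belongs to $\HH$. Consequently
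\[
(1-t)v+t\,\widehat p_0=h_t(\sqrt x)-x\in\hP,
\]
and $(1-t)T(v)+tT(\widehat p_0)\le b$. Letting $t\to0$ gives $T(v)\le b$. Thus
$T=b$ on $\hQ$, which already rules out strict separation.

Since $0\in\hQ$, we have $b=0$. For any smooth $\varphi$ with compact support in
$(0,1)$, the map $\id+\varepsilon\varphi$ lies in $\HH$ for small
$\varepsilon>0$, so $\varepsilon\varphi\in\hQ$ and $T(\varphi)=0$. Such
$\varphi$ are dense in $L^2(0,1)$, so a continuous $T$ vanishes.
\end{proof}

\end{document}
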